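\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\cI}{{\cal I}}
\newcommand{\cO}{{\cal O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Tight iteration-complexity of the full-memory\\ relaxed proximal bundle method on bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relaxed proximal bundle (RPB) method of Liang and Monteiro has two parameters: a prox stepsize $\lam$ and the tolerance $\delta$ of its serious/null test. With $\delta=\eps/2$, it finds an $\eps$-solution of a convex nonsmooth composite problem with optimal complexity for a large range of $\lam$. This paper determines the dimension-free worst-case complexity of RPB with all cuts kept, up to universal constants and for every pair $(\lam,\delta)$. We assume that the subgradients are bounded by $M$, that the domain has diameter at most $D$, and that $MD/\eps$ exceeds a universal constant. The lower bound holds for every bundle management policy. For fixed $\lam$ and $\delta/\eps$, the complexity has order $\eps^{-2}$ if $\delta<\eps$, order $\eps^{-2}\log(1/\eps)$ if $\delta=\eps$, and order $\eps^{-3}$ if $\delta>\eps$. The known range of optimal stepsizes cannot be enlarged, and it shrinks to $\lam=\Theta(\eps/M^2)$ once $\delta\ge\eps$. The proximal cutting-plane method, which is the case $\delta=\infty$, has complexity $\Theta(\lam M^4D^2/\eps^3)$ for $\lam\ge\eps/M^2$. For a strongly convex composite term, the effect of $\delta$ is reversed over a range of parameters: the logarithmic factor in the known bound is attained when $\delta=\eps/2$ and is absent when $\delta=\infty$.
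\end{abstract}

\section{Introduction}

This paper studies how far the guarantees proved by Liang and Monteiro \cite{LM21} for their relaxed proximal bundle (RPB) method can be improved.

The setting is the convex nonsmooth composite problem
\begin{equation}\label{eq:prob}
\phi^*:=\min\{\phi(x):=f(x)+h(x):x\in\R^n\},
\end{equation}
where $f$ is accessed through its values and through subgradients of norm at most $M$, and $h$ is handled exactly. An iteration of RPB minimizes the sum of a cutting-plane model of $f$, the function $h$, and a prox term with stepsize $\lam$. The prox-center is moved (a serious iteration) if a computable gap is at most a tolerance $\delta$, and is kept (a null iteration) otherwise.

Let $d_0$ be the distance from the initial point to the solution set, and let $h$ be, for example, an indicator function. By Corollary 3.3 of \cite{LM21}, RPB with $\delta=\eps/2$ finds an $\eps$-solution in the optimal number $\cO(M^2d_0^2/\eps^2)$ of iterations for every $\lam$ between constant multiples of $\eps/M^2$ and $d_0^2/\eps$. For strongly convex $h$, Corollary 3.2 of \cite{LM21} gives a bound that is optimal up to a logarithmic factor. The lower bounds of \cite{LM21} apply to a whole class of first-order methods and do not involve $\lam$ or $\delta$. They leave open whether the stepsize range is the largest possible, whether $\delta$ has to be tied to $\eps$, and whether RPB actually incurs the logarithmic factor.

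{\bf Contributions.}
We answer these three questions for problems of unrestricted dimension in which $\dom h$ has diameter at most $D$. Define
\begin{equation}\label{eq:param}
Q:=\frac{M^2D^2}{\eps^2},\qquad \kappa:=\frac{\lam M^2}{\eps},\qquad \theta:=\frac{\delta}{\eps}.
\end{equation}
Thus $Q$ is the order of the optimal complexity \cite{NY}, and the stepsize range of \cite{LM21}, with $D$ in place of $d_0$, is $1\lesssim\kappa\lesssim Q$. For $Q\ge3200$ and all $(\kappa,\theta)$, Theorem \ref{thm:main} gives the worst-case complexity of RPB with all cuts kept, up to universal constants. Three of its cases are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
tolerance & worst-case complexity & optimal exactly for\\
\hline
$\delta=\eps/2$ & $\Theta(Q/\kappa+Q+\kappa)$ & $1\lesssim\kappa\lesssim Q$\\
$\delta=\eps$ & $\Theta(Q/\kappa+Q\log(2+\kappa)+\kappa)$ & $\kappa=\Theta(1)$\\
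$2\eps\le\delta\le\infty$ & $\Theta(Q/\kappa+Q\kappa)$ & $\kappa=\Theta(1)$\\
\hline
\end{tabular}
\end{center}
The lower bounds hold for every bundle management policy. They come from polyhedral instances on which the iterates visit the vertices of a simplex one at a time and the stored cuts never change an iterate.

Two further results complement this theorem. Proposition \ref{prop:any} shows that the range $1\lesssim\kappa\lesssim Q$ cannot be enlarged by any other serious/null test, or by aggregating old cuts. Theorem \ref{thm:sc} treats $\mu$-convex $h$ with $64\eps/D^2\le\mu\le M/D$. It shows that RPB with $\delta=\eps/2$ incurs the logarithmic factor for $384\eps/M^2\le\lam\le1/(3\mu)$, whereas RPB with all cuts kept and $\delta=\infty$ avoids it for $\kappa\ge\log Q$.

{\bf Related works.}
For the classical descent test, Kiwiel \cite{Kiwiel} proved an $\cO(\eps^{-3})$ bound, and D\'iaz and Grimmer \cite{DG} obtained $\cO(\eps^{-2})$ with a tuned stepsize. The cubic term in those bounds is proportional to $1/\lam$. The one found here is proportional to $\lam$ and belongs to a different method. The analysis of \cite{LM21} was extended in \cite{LM24} to aggregated models and to a hybrid smoothness condition. Liao and Zheng \cite{LZ} obtained an $\cO(\eps^{-2})$ bound for any fixed stepsize with a test on the model error. The tests in \cite{LM21,LM24,LZ} all use the tolerance $\eps/2$. Their count of serious iterations rests on a positive margin $\eps-\delta$, and gives no information when $\delta\ge\eps$.

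With $\delta=\infty$ and all cuts kept, RPB is the textbook proximal cutting-plane method \cite{Bertsekas}. Methods without null iterations are also studied by Ouorou \cite{Ouorou}, in an accelerated form, and by Sugishita, Grothey and McKinnon \cite{SGM}, who bound the limiting suboptimality of a limited-memory method with constant stepsize. Lin and Zhang \cite{LinZhang} show that additional cuts speed up the classical bundle method under piecewise smoothness and quadratic growth. We do not know of an earlier tight dimension-free bound for the proximal cutting-plane method, or of an earlier lower bound for RPB that depends on $\delta$.

Several of our tools are borrowed. Lemma \ref{lem:cycle} is a version of the usual estimate for null iterations \cite{Kiwiel,LM21,LZ}. Grouping iterations according to a gap measured from the minimum of the model is familiar from level methods \cite{LNN}. Prescribing the iterates and then interpolating them by a maximum of affine functions is standard in worst-case analysis \cite{THG}. The upper bound for $\mu>0$ uses an estimate sequence \cite{Nesterov}.

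{\bf Organization of the paper.}
Section \ref{sec:rpb} lists the assumptions and recalls RPB. Section \ref{sec:main} states the results. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and the lower bound in the convex case, and Section \ref{sec:sc} treats the strongly convex case. Section \ref{sec:end} describes what remains open.

\subsection{Basic definitions and notation}

All norms are Euclidean, $e_i$ denotes a coordinate vector, $t_+:=\max\{t,0\}$, and $\log$ is the natural logarithm. A function $h$ is $\mu$-convex if $h-\mu\|\cdot\|^2/2$ is convex. The symbols $\cO$, $\Omega$, $\Theta$ and $\lesssim$ hide only universal constants. A point $x$ is an $\eps$-solution of \eqref{eq:prob} if $\phi(x)-\phi^*\le\eps$.

\section{Assumptions and the RPB method}\label{sec:rpb}

The first subsection below defines the instance class, and the second one recalls the method.

\subsection{Assumptions}

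For $M,D>0$, let $\cI(M,D)$ be the class of all instances $(x_0,(f,f';h))$, in any dimension, such that:
\begin{itemize}
\item[(A1)] $f$ and $h$ are proper closed convex functions and $x_0\in\dom h\subset\dom f$;
\item[(A2)] $f'(x)\in\partial f(x)$ and $\|f'(x)\|\le M$ for every $x\in\dom h$;
\item[(A3)] the diameter of $\dom h$ is at most $D$.
\end{itemize}
By (A1) and (A3), the minimum in \eqref{eq:prob} is attained. No Lipschitz condition is imposed on $h$. The cut at $x\in\dom h$ is denoted by $\ell_f(\cdot;x):=f(x)+\inner{f'(x)}{\cdot-x}$.

\subsection{Review of the RPB method}

The method of \cite{LM21} is restated below, with the value $\delta=\infty$ also allowed.

\noindent\rule[0.5ex]{\columnwidth}{1pt}

RPB$(\lam,\delta)$

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] Given $x_0\in\dom h$, $\lam>0$ and $\delta\in(0,\infty]$, set $c_0=\tx_0=x_0$, $C_1=\{x_0\}$ and $j=1$.
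\item[1.] Let $f_j:=\max\{\ell_f(\cdot;x):x\in C_j\}$ and $\Gamma_j:=f_j+h$. Compute the solution $x_j$ and the value $m_j$ of
\begin{equation}\label{eq:sub}
\min_{u}\Big\{\Gamma_j(u)+\frac1{2\lam}\|u-c_{j-1}\|^2\Big\}.
\end{equation}
Let $\tx_j$ minimize $\phi_j^\lam:=\phi+\|\cdot-c_{j-1}\|^2/(2\lam)$ over $\{x_j,\tx_{j-1}\}$, and set $t_j:=\phi_j^\lam(\tx_j)-m_j$.
\item[2.] If $t_j\le\delta$, set $c_j=x_j$ (serious iteration). Otherwise set $c_j=c_{j-1}$ (null iteration).
\item[3.] Choose $C_{j+1}$ with $x_j\in C_{j+1}\subset\{x_0,\dots,x_j\}$, increase $j$ by one, and return to step 1.
\end{itemize}
\rule[0.5ex]{\columnwidth}{1pt}

Three conventions will be used. First, a rule for choosing $C_{j+1}$ is a \emph{bundle policy}, and \emph{full-memory RPB} is the method with $C_{j+1}=\{x_0,\dots,x_j\}$. The policies of \cite{LM21} are further restricted at null iterations, but our lower bounds do not need that restriction. Second, the serious indices are denoted by $0=j_0<j_1<\cdots$. The iterations $j_{k-1}+1,\dots,j_k$ form the $k$-th \emph{cycle}, whose length is $T_k:=j_k-j_{k-1}$. Third, RPB returns the best of the points $\tx_{j_k}$ found so far. Its iteration count is therefore
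\[
J:=\inf\{j_k:k\ge0,\ \phi(\tx_{j_k})-\phi^*\le\eps\}.
\]

\section{Main results}\label{sec:main}

The three subsections below deal with the convex case, the strongly convex case, and proximal bundle variants other than RPB.

\subsection{The complexity of RPB for all stepsizes and tolerances}

With $Q$, $\kappa$ and $\theta$ as in \eqref{eq:param}, define
\begin{equation}\label{eq:Phi}
\Lambda:=\log\frac{1}{\max\{1-\theta,(1+\kappa)^{-1}\}},\qquad
\Phi:=\frac Q\kappa+\frac{Q+\kappa}{\min\{\theta,1\}}+Q\Lambda+Q\kappa\Big(1-\frac1\theta\Big)_+.
\end{equation}
Note that $0\le\Lambda\le\log(1+\kappa)\le\kappa$.

\begin{theorem}\label{thm:main}
Let $M,D,\eps,\lam>0$ and $\delta\in(0,\infty]$ be given, with $Q\ge3200$. Then:
\begin{itemize}
\item[a)] on every instance in $\cI(M,D)$, full-memory RPB$(\lam,\delta)$ has $J=\cO(\Phi)$;
\item[b)] there is an instance in $\cI(M,D)$, with $f$ polyhedral and $h$ the indicator function of a polytope, on which RPB$(\lam,\delta)$ has $J=\Omega(\Phi)$ for every bundle policy and every way of breaking ties in step 1.
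\end{itemize}
\end{theorem}

Four remarks on this theorem are in order. First, the instances in b) have $d_0\le D$ and $h$ constant on its domain. They therefore belong to the class $\cI_0(M,D;C)$ of \cite{LM21}, and the stepsize range in Theorem 7.3(b) of that paper is sharp for this class. Second, the large range of stepsizes comes with a narrow range of tolerances. If $\theta$ is small, then $\Phi\ge Q/\theta$. If $\theta\ge1$, then $\Phi\ge Q/\kappa+Q\log(1+\kappa)$, so only $\kappa=\Theta(1)$ is optimal.

Third, $\eps$ is not an input of RPB, so a) can be applied to a single run for all small $\eps$. It shows that full-memory RPB does not stall at accuracy $\delta$. Its error continues to decrease, eventually at the rate $\cO((\lam M^4D^2/j)^{1/3})$. Fourth, a) fails without memory. Let $\delta=\infty$, $C_{j+1}=\{x_j\}$ and $\kappa\ge4$, and minimize $M|x|$ over $[-2\eps/M,2\eps/M]$ starting from an endpoint. The iterates then alternate between the two endpoints forever.

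\subsection{The logarithmic factor in the strongly convex case}

Let $\cI_\mu(M,D)$ consist of the instances in $\cI(M,D)$ for which $h$ is $\mu$-convex.

\begin{theorem}\label{thm:sc}
Let $M,D,\eps>0$ and $64\eps/D^2\le\mu\le M/D$. Then:
\begin{itemize}
\item[a)] if $384\eps/M^2\le\lam\le1/(3\mu)$, there is an instance in $\cI_\mu(M,D)$ on which RPB$(\lam,\eps/2)$, with any bundle policy, has
\[
J=\Omega\Big(\frac{M^2}{\mu\eps}\log\frac{\mu D^2}{\eps}\Big);
\]
\item[b)] for every $\lam>0$ and every instance in $\cI_\mu(M,D)$, full-memory RPB$(\lam,\infty)$ has
\[
J=\cO\Big(\frac{M^2}{\mu\eps}\Big[1+\frac{\log Q}{\kappa}\Big]\Big).
\]
\end{itemize}
\end{theorem}

The lower bound in a) has the order of the upper bound in Corollary 3.2 of \cite{LM21}, with $D$ in place of $d_0$. Hence the logarithm cannot be removed from that corollary. For $\kappa\ge\log Q$, the bound in b) has the order $M^2/(\mu\eps)$ of the classical oracle lower bound \cite{NY,Nesterov}. For stepsizes covered by both statements, omitting the null iterations thus improves the worst case, which is the opposite of what happens for $\mu=0$.

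\subsection{A lower bound for other proximal bundle variants}

The next result allows any serious/null test and any aggregation of the cuts other than the newest one. Its proof is a simple version of the construction in Section \ref{sec:lower}.

\begin{proposition}\label{prop:any}
Let $Q\ge18$ and $\lam>0$. There is an instance in $\cI(M,D)$ with the following property. Suppose that, for every $j\ge1$, the point $x_j$ solves \eqref{eq:sub} with $c_{j-1}\in\conv\{x_0,\dots,x_{j-1}\}$ and $\Gamma_j=f_j+h$, where $f_j$ is convex and
\[
\ell_f(\cdot;x_{j-1})\le f_j\le\max_{i<j}\ell_f(\cdot;x_i)\quad\text{on }\dom h.
\]
Then no $x_j$ with $j<\max\{Q/(4\kappa),\kappa/18\}$ is an $\eps$-solution.
\end{proposition}

\begin{proof}
It suffices to give one instance for each of the two terms. For the first one, minimize $f(x)=2\eps x/D$ over $[-D,0]$ from $x_0=0$. Induction gives $x_j\ge-2j\lam\eps/D$, whereas an $\eps$-solution is at most $-D/2$. This requires $j\ge Q/(4\kappa)$. The same instance settles the second term if $\kappa\le18$.

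Now let $\kappa>18$, $r:=3\eps/M$, $b:=2r^2/\lam=18\eps/\kappa$ and $N:=\lceil\eps/b\rceil$. Then $(N-1)b<\eps$ and $Nb<2\eps$. Let $h$ be the indicator function of the simplex with vertices $y_i=re_i$, $0\le i\le N$, whose diameter is $\sqrt2r\le D$. Let $x_0=y_0$ and $f:=\max_{1\le j\le N}P_j$, where
\[
P_j(u):=jb+\frac{(2\eps-jb)u_{j-1}-bu_j}{r}.
\]
We have $\|\nabla P_j\|\le\sqrt5\eps/r\le M$. Moreover, $P_j$ equals $2\eps$ at $y_{j-1}$, $(j-1)b$ at $y_j$, and $jb$ at the other vertices. Hence $f(y_N)<\eps$, while $f(y_i)=2\eps$ and $\ell_f(\cdot;y_i)=P_{i+1}$ for $i<N$.

Suppose that $x_i=y_i$ for all $i<j$, where $j<N$. The derivative of $P_j+\|\cdot-c_{j-1}\|^2/(2\lam)$ at $y_j$ along any edge $y_i-y_j$ is at least $b-2r^2/\lam=0$. So $y_j$ minimizes this function over the simplex. Since $f_j\ge P_j$ there, with equality at $y_j$, we get $x_j=y_j$. Thus none of $x_0,\dots,x_{N-1}$ is an $\eps$-solution.
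\end{proof}

\section{Proof of Theorem \ref{thm:main}(a)}\label{sec:upper}

The first subsection bounds the length of one cycle, and the second one sums these bounds. Throughout the section we consider full-memory RPB and assume, without loss of generality, that $\phi^*=0$. Then $\Gamma_j\le\Gamma_{j+1}\le\phi$, and strong convexity of \eqref{eq:sub} gives
\begin{equation}\label{eq:three}
m_j+\frac1{2\lam}\|u-x_j\|^2\le\Gamma_j(u)+\frac1{2\lam}\|u-c_{j-1}\|^2\qquad\forall u.
\end{equation}
Since $m_j\le\phi_j^\lam(\tx_j)\le\phi_j^\lam(x_j)$, we also have, for every $i<j$,
\begin{equation}\label{eq:tj}
0\le t_j\le f(x_j)-f_j(x_j)\le f(x_j)-\ell_f(x_j;x_i)\le2M\|x_j-x_i\|.
\end{equation}

\subsection{Analysis of null iterations}

\begin{lemma}\label{lem:cycle}
If $j$ is the $i$-th iteration of its cycle and $i\ge2$, then
\begin{equation}\label{eq:null}
m_j\ge m_{j-1}+\frac1{2\lam}\|x_j-x_{j-1}\|^2,\qquad t_j\le t_{j-1},\qquad t_j\le\frac{12\lam M^2}{i-1}.
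\end{equation}
Consequently, every cycle is finite and $T_k\le2+12\kappa/\theta$.
\end{lemma}

\begin{proof}
Iterations $j-1$ and $j$ have the same prox-center. The first inequality follows from \eqref{eq:three} for the index $j-1$ at $u=x_j$, and from $\Gamma_{j-1}\le\Gamma_j$. Together with $\phi_j^\lam(\tx_j)\le\phi_j^\lam(\tx_{j-1})$ and \eqref{eq:tj}, it gives
\[
t_{j-1}\ge t_j+\frac{t_j^2}{8\lam M^2}.
\]
Adding \eqref{eq:three} for $j-1$ at $u=x_j$ to \eqref{eq:three} for $j$ at $u=x_{j-1}$, we obtain
\[
\frac1\lam\|x_j-x_{j-1}\|^2\le(f_j-f_{j-1})(x_{j-1})-(f_j-f_{j-1})(x_j)\le2M\|x_j-x_{j-1}\|.
\]
So $t_j\le4\lam M^2$ by \eqref{eq:tj}. If $t_j>0$, it follows that
\[
\frac1{t_j}-\frac1{t_{j-1}}\ge\frac1{8\lam M^2+t_j}\ge\frac1{12\lam M^2}.
\]
Summing over the cycle proves the third inequality. The last claim holds because $t_j>\delta$ at every null iteration.
\end{proof}

From now on, let $K\ge1$ be such that $\phi(\tx_{j_k})>\eps$ for $k=1,\dots,K$. For these $k$, define
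\[
L_k:=\min\Gamma_{j_k},\qquad \Delta_k:=\eps-L_k,\qquad r_k:=m_{j_k}-L_k,
\]
and put $\Delta_0:=\infty$. Because all cuts are kept, $\Delta_k$ is non-increasing, and $\Delta_k\ge\eps$. Every $j$ in the $k$-th cycle satisfies
\begin{equation}\label{eq:tlow}
t_j\ge t_{j_k}>\eps-m_{j_k}=\Delta_k-r_k.
\end{equation}
The following lemma bounds $r_k$ from below and charges the length of the cycle to $r_k$ and to the decrease of $\Delta_k$.

\begin{lemma}\label{lem:charge}
Assume that $\theta\ge1/2$, and let $\omega:=1/(2+32\kappa)$ and $G(s):=\max\{s-\delta,\omega s\}$. Then, for $1\le k\le K$,
\[
r_k\ge G(\Delta_k),\qquad
T_k\le(4+48\kappa)\frac{r_k}{\Delta_k}+64\lam M^2\Big(\frac1{\Delta_k}-\frac1{\Delta_{k-1}}\Big).
\]
\end{lemma}

\begin{proof}
Since $t_{j_k}\le\delta$, \eqref{eq:tlow} gives $r_k>\Delta_k-\delta$. If $r_k\ge\Delta_k/2$, both claims now follow from $\omega\le1/2$ and $T_k\le2+24\kappa$.

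Assume that $r_k<\Delta_k/2$. Then \eqref{eq:tlow} gives $t_j>\Delta_k/2$ throughout the cycle. By \eqref{eq:tj},
\begin{equation}\label{eq:step}
\frac1{2\lam}\|x_j-x_i\|^2\ge\frac{\Delta_k^2}{32\lam M^2}\qquad\text{for $j$ in the cycle and $i<j$}.
\end{equation}
The definition of $m_{j_k}$ shows that $r_k\ge\|x_{j_k}-x_{j_{k-1}}\|^2/(2\lam)$. Hence \eqref{eq:step} and $\Delta_k\ge\eps$ yield $r_k\ge\Delta_k/(32\kappa)$, which proves the first claim.

If $\Delta_{k-1}\ge2\Delta_k$, which includes the case $k=1$, then \eqref{eq:null} and $t_{j_k}>\Delta_k/2$ give
\[
T_k\le1+\frac{24\lam M^2}{\Delta_k}\le32\kappa\frac{r_k}{\Delta_k}+48\lam M^2\Big(\frac1{\Delta_k}-\frac1{\Delta_{k-1}}\Big).
\]
Suppose instead that $\Delta_{k-1}<2\Delta_k$. The first index $j$ of the cycle has prox-center $x_{j-1}$, so $m_j\ge L_{k-1}+\|x_j-x_{j-1}\|^2/(2\lam)$. Adding the first inequality in \eqref{eq:null} over the rest of the cycle and using \eqref{eq:step}, we get
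\[
T_k\frac{\Delta_k^2}{32\lam M^2}\le m_{j_k}-L_{k-1}=r_k+(\Delta_{k-1}-\Delta_k).
\]
The second claim follows because $\Delta_k^2\ge\eps\Delta_k$ and $\Delta_k^2\ge\Delta_k\Delta_{k-1}/2$.
\end{proof}

\subsection{Analysis of serious iterations}

The usual analysis applies \eqref{eq:three} at a minimizer of $\phi$. We apply it at a minimizer of a later model instead. This shows that $\Delta_k$ cannot stay in a narrow interval for long.

\begin{lemma}\label{lem:band}
Assume that $\theta\ge1/2$ and let $s\ge\eps$. The sum of $r_k$ over all $1\le k\le K$ with $s\le\Delta_k<s+G(s)/2$ is at most $D^2/\lam$.
\end{lemma}

\begin{proof}
These indices are consecutive, and we may assume that there is at least one. Let $l$ be the largest of them and let $\bar u$ minimize $\Gamma_{j_l}$. For each such $k$ we have $\Gamma_{j_k}(\bar u)\le L_l$, and so \eqref{eq:three} gives
\[
m_{j_k}-L_l\le\frac1{2\lam}\big(\|\bar u-x_{j_{k-1}}\|^2-\|\bar u-x_{j_k}\|^2\big).
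\]
The left-hand side equals $r_k-(\Delta_k-\Delta_l)$. This is at least $r_k/2$, since $\Delta_k-\Delta_l<G(s)/2$ and $r_k\ge G(\Delta_k)\ge G(s)$. Now sum over $k$ and use (A3).
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}(a).}
Let first $\theta<1/2$. Here we argue as in \cite{LM21}. Summing \eqref{eq:three} over $j_1,\dots,j_K$ at a minimizer of $\phi$ gives $\sum_{k\le K}m_{j_k}\le D^2/(2\lam)$. Since $m_{j_k}>\eps-\delta>\eps/2$, we have $K\le Q/\kappa$. Lemma \ref{lem:cycle} then yields $J\le(1+Q/\kappa)(2+12\kappa/\theta)=\cO(\Phi)$.

Now let $\theta\ge1/2$. Set $s_0:=\eps$ and $s_{i+1}:=s_i+G(s_i)/2$, so that $s_i\to\infty$. Since $G$ is $1$-Lipschitz, $G\le3G(s_i)/2$ on $[s_i,s_{i+1}]$. The integral of $1/(sG(s))$ over this interval is therefore at least $1/(3s_{i+1})$. Lemma \ref{lem:band} and the substitution $s=\eps/z$ give
\[
\sum_{k=1}^K\frac{r_k}{\Delta_k}\le\frac{D^2}\lam\sum_{i\ge0}\frac1{s_i}
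\le\frac{D^2}\lam\Big(\frac1\eps+3\int_\eps^\infty\frac{ds}{sG(s)}\Big)=\frac Q\kappa(1+3I),
\qquad I:=\int_0^1\frac{dz}{\max\{1-\theta z,\omega\}}.
\]
Direct integration shows that
\[
I\le2+2\log\frac1{\max\{1-\theta,\omega\}}\quad\text{if }\theta\le1,\qquad
I\le1+\log\frac1\omega+\frac{1-1/\theta}{\omega}\quad\text{if }\theta>1.
\]
As $1/\omega\le32(1+\kappa)$, in both cases $1+3I=\cO(\Psi)$, where $\Psi:=1+\Lambda+\kappa(1-1/\theta)_+$. Summing the bounds on $T_k$ in Lemma \ref{lem:charge} and using $\Psi\le1+2\kappa$, we obtain
\[
j_K\le(4+48\kappa)\frac Q\kappa(1+3I)+64\kappa=\cO\Big(\frac Q\kappa+Q\Psi+\kappa\Big)=\cO(\Phi).
\]
This holds for every $K$ with $j_K<J$. The final cycle adds at most $2+24\kappa$ iterations, so $J=\cO(\Phi)$. \qed

\section{Proof of Theorem \ref{thm:main}(b)}\label{sec:lower}

The first subsection builds instances on which RPB follows a prescribed pattern of serious and null iterations. The second one chooses a pattern for each term of $\Phi$.

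If $\kappa<3200\min\{\theta,1\}$, then every term of $\Phi$ is $\cO(Q/\kappa)$, and the one-dimensional instance in Proposition \ref{prop:any} proves the result. We therefore assume in this section that $\kappa\ge3200\min\{\theta,1\}$. Define
\begin{equation}\label{eq:aq}
\tau:=\min\{\delta,2\eps\},\qquad R:=\frac D2,\qquad q:=1-\frac{400\tau^2}{M^2D^2},\qquad a:=\frac{R^2(1-q)}\lam=\frac{100\tau^2}{\lam M^2}.
\end{equation}
The assumptions on $Q$ and $\kappa$ imply that $1/2\le q<1$ and $a\le\tau/16$. In particular, $\log(1/q)\le2(1-q)$.

\subsection{Instances with a prescribed run}

Given $N\ge1$, let $\rho:=R\sqrt{1-q^2}$ and define points of $\R^{N+1}$ by
\[
y_0:=Re_0,\qquad y_j:=qy_{j-1}+\rho e_j\quad(1\le j\le N).
\]
They form a walk with short steps on a sphere of radius $R$, and satisfy
\begin{equation}\label{eq:gram}
\inner{y_i}{y_j}=R^2q^{|i-j|},\qquad \frac1{2\lam}\|y_i-y_j\|^2=\frac{R^2}\lam\big(1-q^{|i-j|}\big).
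\end{equation}
Let $Y:=\conv\{y_0,\dots,y_N\}$, and consider the linear functions
\[
\beta_0(u):=\frac{u_0}R-\frac{qu_1}\rho,\qquad \beta_i(u):=\frac{u_i-qu_{i+1}}\rho\quad(1\le i<N).
\]
The function $\beta_i$ equals one at $y_i$ and zero at every other vertex, so it is nonnegative on $Y$. Since $R^2\ge\rho^2\ge\lam a$, we have $\|\nabla\beta_i\|\le\sqrt{2/(\lam a)}$.

Let $S\subset\{0,\dots,N-1\}$ contain $0$. This will be the set of serious indices. For $j\ge0$, let $k(j)$ be the number of elements of $S$ smaller than $j$. For $1\le j\le N$, let $\pi(j)$ be the largest of these elements and set $\sigma_j:=\|y_j-y_{\pi(j)}\|^2/(2\lam)$. By \eqref{eq:gram},
\begin{equation}\label{eq:sigma}
\sigma_{j+1}=\begin{cases}a&\text{if }j\in S,\\ q\sigma_j+a&\text{if }j\notin S,\end{cases}
\qquad\text{and hence}\qquad a\le\sigma_j\le(j-\pi(j))a.
\end{equation}

\begin{definition}
A \emph{script} consists of $N$ and $S$ as above and scalars $F,\eta_1,\dots,\eta_N$ such that:
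\begin{itemize}
\item[(S1)] $\eta_i+(1-q^{j-i})\sigma_i\le\eta_j$ for $1\le i<j\le N$;
\item[(S2)] $2\sigma_j\le F-\eta_j\le2\tau-a$ for $1\le j\le N$;
\item[(S3)] for $1\le j<N$, we have $j\in S$ if and only if $F+a-\eta_j-\sigma_j\le\delta$;
\item[(S4)] either $S=\{0,\dots,N-1\}$, or $S$ contains no two consecutive integers.
\end{itemize}
\end{definition}

In the instance below, $F$ is the function value that RPB finds at each new vertex, and $\eta_j$ is the value that its model predicted there. An extra coordinate with slope $\gamma$ keeps count of the serious iterations.

\begin{lemma}\label{lem:script}
For every script and every $\gamma\in[0,M/2]$, there is an instance in $\cI(M,D)$, with $f$ polyhedral and $h$ the indicator function of a polytope, on which every run of RPB$(\lam,\delta)$ satisfies the following for $0\le j<N$. The index $j$ is serious if and only if $j\in S$, and
\begin{equation}\label{eq:gap}
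\phi(x_j)-\phi^*\ge F-\eta_N+\frac{\gamma D}2-k(j)\lam\gamma^2.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The instance.} Let $A_j(u):=\inner{y_{\pi(j)}-y_j}{u-y_j}/\lam$. By \eqref{eq:gram},
\[
A_j(y_i)=\sigma_j+\frac{R^2}\lam\big(q^{|i-\pi(j)|}-q^{|i-j|}\big).
\]
The two exponents differ by at most $j-\pi(j)$, so the last term has absolute value at most $\sigma_j$. For $i\ge j$ it equals $-q^{i-j}\sigma_j$. Thus
\begin{equation}\label{eq:A}
0\le A_j(y_i)\le2\sigma_j\quad\text{for all }i,\qquad A_j(y_i)=(1-q^{i-j})\sigma_j\quad\text{for }i\ge j.
\end{equation}
Put $F_0:=F+a$ and $F_i:=F$ for $i\ge1$. For $1\le j\le N$, define
\[
P_j:=\eta_j+A_j+B_j\beta_{j-1},\qquad B_j:=F_{j-1}-\eta_j-A_j(y_{j-1}).
\]
It follows from \eqref{eq:A}, (S1) and (S2) that $0\le B_j\le2\tau$ and
\begin{equation}\label{eq:values}
P_j(y_{j-1})=F_{j-1},\qquad P_j(y_i)\le F\quad(i\ne j-1),\qquad \max_{1\le i\le j}P_i(y_j)=P_j(y_j)=\eta_j.
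\end{equation}
Since $a\le\sigma_j\le\tau$ and $\sqrt{\lam a}=10\tau/M$, we also have
\[
\|\nabla P_j\|\le\frac{2\sigma_j}{\sqrt{2\lam\sigma_j}}+2\tau\sqrt{\frac2{\lam a}}\le\frac{3\sqrt2\,\tau}{\sqrt{\lam a}}\le\frac M2.
\]
Let $h$ be the indicator function of $Y\times[-D/2,0]$, whose squared diameter is at most $2R^2+D^2/4\le D^2$. Let
\[
f(u,w):=\max_{1\le j\le N}P_j(u)+\gamma w,\qquad x_0:=(y_0,0).
\]
By \eqref{eq:values}, the piece $P_{i+1}$ attains the maximum at $y_i$ for $i<N$. We let $f'(y_i,w):=(\nabla P_{i+1},\gamma)$ for these $i$, and use any maximizing piece at all other points. The instance belongs to $\cI(M,D)$, and
\begin{equation}\label{eq:opt}
\phi^*\le f(y_N,-D/2)=\eta_N-\gamma D/2.
\end{equation}

\emph{The iterates.} Let $w_k:=\max\{-k\lam\gamma,-D/2\}$. We show by induction on $j<N$ that $x_j=(y_j,w_{k(j)})$ and that $j$ is serious if and only if $j\in S$. In view of \eqref{eq:values} and \eqref{eq:opt}, this proves the lemma.

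The case $j=0$ is clear. Let $j\ge1$ and assume the claim for all smaller indices. Then $c_{j-1}=(y_{\pi(j)},w_{k(j)-1})$. For any bundle policy, $f_j(u,w)=g(u)+\gamma w$ with $P_j\le g\le\max_{i\le j}P_i$. Subproblem \eqref{eq:sub} therefore separates. Its $w$-part is
\[
\psi(w):=\gamma w+\frac1{2\lam}(w-w_{k(j)-1})^2,
\]
which is minimized over $[-D/2,0]$ at $w_{k(j)}$. For the $u$-part, every $u\in Y$ satisfies
\[
g(u)+\frac1{2\lam}\|u-y_{\pi(j)}\|^2\ge\eta_j+A_j(u)+\frac1{2\lam}\|u-y_{\pi(j)}\|^2=\eta_j+\sigma_j+\frac1{2\lam}\|u-y_j\|^2,
\]
with equality at $u=y_j$ by \eqref{eq:values}. Hence $x_j=(y_j,w_{k(j)})$ and $m_j=\eta_j+\sigma_j+\psi(w_{k(j)})$.

\emph{The test.} For $i\le j$ we have
\begin{equation}\label{eq:cand}
\phi_j^\lam(x_i)=F_i+\frac{R^2}\lam\big(1-q^{|i-\pi(j)|}\big)+\psi(w_{k(i)}).
\end{equation}
The point $\tx_j$ is at least as good for $\phi_j^\lam$ as the first iterate $x_{\pi(j)+1}$ of the cycle. Therefore
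\begin{equation}\label{eq:test}
t_j\le F+a-\eta_j-\sigma_j.
\end{equation}
If $j\in S$, then $j$ is serious by (S3).

Let $j\notin S$. By (S4), $S$ has no two consecutive elements. The value in \eqref{eq:cand} is at least $F+a+\psi(w_{k(j)})$ unless $i=\pi(j)\ge1$. For this exceptional index we have $i\ge\pi(i)+2$, and so
\[
\phi_i^\lam(x_i)-\phi_i^\lam(x_{\pi(i)+1})=\sigma_i-a>0.
\]
Thus $\tx_i\ne x_i$ and, since the iterates are distinct, $\tx_j\ne x_i$. It follows that equality holds in \eqref{eq:test}, and $j$ is null by (S3).
\end{proof}

\subsection{Choice of the scripts}

In the first script every iteration is serious. Condition (S1) then forces the model value to rise by only $(1-q)a$ per iteration.

\begin{lemma}\label{lem:cubic}
If $\theta>1$, there is an instance as in Lemma \ref{lem:script} with $J=\Omega(Q\kappa(1-1/\theta))$.
\end{lemma}

\begin{proof}
Take $\gamma=0$ and
\[
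N:=\Big\lceil\frac{\tau-\eps}{(1-q)a}\Big\rceil,\qquad S:=\{0,\dots,N-1\},\qquad F:=\tau,\qquad \eta_j:=(j-1)(1-q)a.
\]
Then $\sigma_j=a$ and $\eps<F-\eta_j\le\tau\le\delta$ for all $j$. Since $2a\le\tau/8\le\eps$, conditions (S2)--(S4) hold. Condition (S1) follows from $1-q^{j-i}\le(j-i)(1-q)$. By \eqref{eq:gap}, no $x_j$ with $j<N$ is an $\eps$-solution. Hence
\[
J\ge N\ge\frac{(\tau/\eps-1)\,Q\kappa}{4\cdot10^4\,(\tau/\eps)^4}.
\]
Finally, $\tau/\eps\le2$ and $\tau/\eps-1=\min\{\theta-1,1\}\ge1-1/\theta$.
\end{proof}

In the second script, the model value rises geometrically towards zero, and null iterations fill the remaining gap in every cycle.

\begin{lemma}\label{lem:log}
Let $\theta\le2$. There is an instance as in Lemma \ref{lem:script} with $J=\Omega(Q/\theta)$. If $\Lambda\ge16$, there is also one with $J=\Omega(Q\Lambda)$.
\end{lemma}

\begin{proof}
Here $\tau=\delta$, $1-q=400\theta^2/Q$ and $a/\delta=100\theta/\kappa$. Let
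\[
F:=\delta-3a,\qquad \eta_j:=-\frac\delta2q^{j-1},
\]
and let $N\ge1$ be any integer with $\eta_N<-3a$. Write $b_j:=\eta_j+\sigma_j$. Since $b_j$ depends only on the elements of $S$ below $j$, we can define $S$ recursively: $0\in S$, and an index $1\le j<N$ belongs to $S$ if and only if $b_j\ge-2a$. This is (S3).

If $j\in S$, then $b_{j+1}=\eta_{j+1}+a<-2a$ by \eqref{eq:sigma}. So $j+1\notin S$, which gives (S4). If $j<N$ and $j\notin S$, then $b_{j+1}=qb_j+a<(1-2q)a\le0$. Hence $\sigma_j\le-\eta_j$ for all $j$. It follows that
\[
\eta_i+(1-q^{j-i})\sigma_i\le q^{j-i}\eta_i=\eta_j,
\]
which is (S1). Since $-\eta_j\le\delta/2\le F$, we also have $2\sigma_j\le F-\eta_j\le2\delta-a$, which is (S2). We use this script twice.

First, let $\gamma=4\eps/D$, which is at most $M/2$, and let $N$ be the largest integer with $q^{N-1}\ge1/2$. Then $\eta_N\le-\delta/4<-3a$ and
\[
N\ge\frac{\log2}{2(1-q)}=\Omega(Q/\theta^2).
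\]
A positive $j\in S$ has $\sigma_j\ge\delta/4-2a\ge\delta/8$. By \eqref{eq:sigma}, every cycle that ends before iteration $N$ therefore has length at least $\delta/(8a)=\kappa/(800\theta)$. By \eqref{eq:gap}, an iterate $x_j$ with $j<N$ can be an $\eps$-solution only if $k(j)\ge\eps/(\lam\gamma^2)=Q/(16\kappa)$. Hence $J\ge\min\{N,Q/(12800\,\theta)\}=\Omega(Q/\theta)$.

Second, assume that $\Lambda\ge16$, so that $\theta\ge1/2$ and $\kappa\ge1$. Let $\xi:=(\eps-\delta)_++3a$. Then
\[
\frac{2\xi}\delta=\frac{2(1-\theta)_+}\theta+\frac{600\theta}\kappa\le4(1-\theta)_++\frac{2400}{1+\kappa}\le2404\,e^{-\Lambda}\le e^{-\Lambda/2}.
\]
Let $\gamma=0$ and let $N\ge1$ be the largest integer with $\eta_N<-\xi$. Then $\eta_N<-3a$ and $F-\eta_N>\eps$, so $J\ge N$ by \eqref{eq:gap}. The maximality of $N$ gives $q^N\le e^{-\Lambda/2}$, and therefore $N\ge\Lambda/(4(1-q))\ge Q\Lambda/6400$.
\end{proof}

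The third script consists of a single long cycle.

\begin{lemma}\label{lem:one}
If $\theta\le2$, there is an instance as in Lemma \ref{lem:script} with $J=\Omega(\kappa/\theta)$.
\end{lemma}

\begin{proof}
Take $\gamma=4\eps/D$, $N:=\lfloor\delta/(2a)\rfloor$, $S:=\{0\}$, $F:=3\delta/2$ and $\eta_j:=ja-\sigma_j\ge0$. Condition (S1) reads $\sigma_j-q^{j-i}\sigma_i\le(j-i)a$, which follows from \eqref{eq:sigma}. Condition (S2) holds because $\eta_j+2\sigma_j\le2ja\le\delta$ and $F\le2\delta-a$. Condition (S3) holds because $F+a-ja>\delta$, and (S4) is clear. By \eqref{eq:gap}, $x_0$ is not an $\eps$-solution, and none of the indices $1,\dots,N-1$ is serious. Thus $J\ge N\ge\delta/(4a)=\kappa/(400\theta)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}(b).}
If $\theta\ge2$, then $\kappa\ge3200$ and $\Phi=\cO(Q\kappa)$, so Lemma \ref{lem:cubic} suffices. If $\theta<2$, then $\Phi$ is at most a universal constant times the largest of
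\[
\frac Q\kappa,\qquad \frac Q\theta,\qquad \frac\kappa\theta,\qquad Q\Lambda,\qquad Q\kappa\Big(1-\frac1\theta\Big)_+,
\]
and $Q\Lambda$ may be omitted from this list when $\Lambda<16$. The first term is attained by the one-dimensional instance of Proposition \ref{prop:any}. The others are attained by the instances of Lemmas \ref{lem:cubic}--\ref{lem:one}. \qed

\medskip
Two variations of the instance in Lemma \ref{lem:cubic} are worth recording. Neither changes the oracle answers at $x_0,\dots,x_{N-1}$.

First, averaging the iterates does not avoid the cubic bound. Replace $f$ by $\max\{f,F+Mw\}$. Its value at $(y_N,-D/2)$ is still below $F-\eps$, while its value at every point with $w=0$ is at least $F$. Since $x_0,\dots,x_{N-1}$ all have $w=0$, no combination of them is an $\eps$-solution.

Second, $D$ cannot be replaced by $d_0$ in Theorem \ref{thm:main}(a). Let $\theta\ge2$ and shorten the script to $N=\lceil\eps/(8(1-q)a)\rceil$, with $D$ so large that $N\ge5$. At the mean $\bar y$ of $y_1,\dots,y_4$, every piece $P_j$ is at most $F/4+\eta_N+2a\le7\eps/8$. After $f$ is replaced by $\max\{f,7\eps/8\}$, the point $(\bar y,0)$ is optimal, so $d_0\le\sqrt{8\lam a}\le57\eps/M$. We still have $J\ge N$, and $N\to\infty$ as $D\to\infty$ with $M$, $\eps$, $\lam$ and $\delta$ fixed.

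\section{Proof of Theorem \ref{thm:sc}}\label{sec:sc}

The two parts of the theorem are proved in separate subsections.

\subsection{The lower bound}

We build an instance in which every cycle has length $\Theta(\kappa)$, while one coordinate contracts by only the factor $1+2\lam\mu$ per cycle. Let
\[
\nu:=\lam\mu\le\frac13,\qquad \rho:=\frac{4\eps}M,\qquad a:=\frac{\rho^2}{2\lam}=\frac{8\eps}\kappa,\qquad T:=\Big\lfloor\frac\kappa{128}\Big\rfloor\ge3,\qquad w_k:=\frac{D}{2(1+2\nu)^k}.
\]
Note that $Ta\le\eps/16$. Let $K$ be the largest integer with $\mu w_K^2>2\eps$, and set $N:=KT$. Since $\mu D^2\ge64\eps$, we have $K\ge1$ and
\[
2K\ge K+1\ge\frac1{4\nu}\log\frac{\mu D^2}{8\eps}\ge\frac1{8\nu}\log\frac{\mu D^2}\eps.
\]
Because $\kappa/\nu=M^2/(\mu\eps)$, it suffices to construct an instance with $J\ge N$.

\emph{The instance.} Let $y_j:=\rho(e_1+\dots+e_j)\in\R^N$ for $0\le j\le N$, and let $Y$ be the convex hull of these points. For $0\le i<N$, let $\beta_i(u):=(u_i-u_{i+1})/\rho$, where $u_0:=\rho$. This affine function equals one at $y_i$ and zero at the other vertices. From $4\nu K\le(1+2\nu)^{2K}<\mu D^2/(8\eps)$ we get $N\rho^2\le\lam\eps K/8\le D^2/256$. So $Y$ has diameter at most $D/16$. Let $h$ equal $\mu\|\cdot\|^2/2$ on $Y\times[0,D/2]$ and $+\infty$ elsewhere, and let $x_0:=(y_0,w_0)$.

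Let $\chi=\max_{1\le k\le K}\chi_k$ be a convex piecewise affine function on $\R$ whose piece $\chi_k$ has slope $\mu w_k$ and is active on $[w_k,w_{k-1}]$. For $0\le i<k\le K$, the identity $w_{l-1}-w_l=2\nu w_l$ gives
\begin{equation}\label{eq:margin}
\chi(w_i)-\chi_k(w_i)=\sum_{l=i+1}^{k-1}\mu(w_l-w_k)(w_{l-1}-w_l)\ge\mu(2\nu w_K)^2\sum_{l=i+1}^{k-1}(k-l)\ge4\eps\nu^2(k-i-1)^2.
\end{equation}
Put $k(j):=\lceil j/T\rceil$ and $\pi(j):=(k(j)-1)T$. Let $F:=\eps/2+(1+\nu)(T-1)a$, $F_0:=F+2a$, and $F_i:=F$ for $i\ge1$. For $1\le j\le N$, define
\[
A_j(u):=\Big\langle\frac{y_{\pi(j)}-y_j}\lam-\mu y_j,\,u-y_j\Big\rangle,\qquad B_j:=F_{j-1}-2(1+\nu)a\in[0,\eps],
\]
\[
P_j(u,w):=A_j(u)+B_j\beta_{j-1}(u)+\chi_{k(j)}(w),\qquad f:=\max_{1\le j\le N}P_j.
\]
The instance belongs to $\cI_\mu(M,D)$, since
\[
\|\nabla P_j\|\le\frac{T\rho}\lam+\frac{\mu D}{16}+\frac{\sqrt2\,\eps}\rho+\frac{\mu D}2\le\Big(\frac1{32}+\frac1{16}+\frac{\sqrt2}4+\frac12\Big)M\le M.
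\]

\emph{The oracle.} Let $z_i:=(y_i,w_{k(i)})$. A direct computation gives
\[
A_j(y_i)=0\quad(i\ge j),\qquad A_j(y_i)=2a\min\{j-i,\,j-\pi(j)\}+2\nu a(j-i)\quad(i<j).
\]
Fix $i<N$. Since $k(i+1)\in\{k(i),k(i)+1\}$, we have $P_{i+1}(z_i)=F_i+\chi(w_{k(i)})$. For $j\le i$, we have $P_j(z_i)\le\chi(w_{k(i)})$, with equality when $j=i$. For $j\ge i+2$, let $s:=(k(j)-k(i)-1)_+$, so that $j-i\le(s+2)T$. Then \eqref{eq:margin} yields
\[
P_j(z_i)-\chi(w_{k(i)})\le2aT\big(1+\nu(s+2)\big)-4\eps(\nu s)^2\le\eps\Big(\frac14+\frac{\nu s}8-4(\nu s)^2\Big)<\frac\eps2\le F_i.
\]
Thus $P_{i+1}$ is the only active piece at $z_i$, and $\ell_f(\cdot;z_i)=P_{i+1}$.

\emph{The run.} We claim that, for $1\le j<N$, we have $x_j=z_j$ and $\tx_j=z_{\pi(j)+1}$, and that $j$ is serious if and only if $T$ divides $j$. Assume this for the smaller indices, and write $k=k(j)$ and $\pi=\pi(j)$. Then $c_{j-1}=(y_\pi,w_{k-1})$ and $P_j\le f_j\le\max_{i\le j}P_i$. On $\dom h$, the objective of \eqref{eq:sub} is therefore at least
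\[
A_j(u)+\chi_k(w)+\frac\mu2\|(u,w)\|^2+\frac1{2\lam}\|(u,w)-c_{j-1}\|^2,
\]
with equality at $z_j$. The gradient of this convex quadratic vanishes at $z_j$. Hence $x_j=z_j$ and
\[
m_j=\nu aj+(j-\pi)a+\psi(w_k),\qquad \psi(w):=\chi(w)+\frac\mu2w^2+\frac1{2\lam}(w-w_{k-1})^2,
\]
and $w_k$ is the unique minimizer of $\psi$. For $i\le j$ we have
\[
\phi_j^\lam(z_i)=F_i+\nu ai+|i-\pi|a+\psi(w_{k(i)}).
\]
Among $\pi<i\le j$, this is smallest exactly at $i=\pi+1$. The only other candidate for $\tx_j$ is $\tx_\pi$, which is $z_0$ if $\pi=0$ and $z_{\pi-T+1}$ otherwise. It is strictly worse than $z_{\pi+1}$, because $\psi(w_{k-1})>\psi(w_k)$ and both $2$ and $(T-1)(1-\nu)$ are at least $1+\nu$. So $\tx_j=z_{\pi+1}$ and
\[
t_j=F-(1+\nu)(j-\pi-1)a=\frac\eps2+(1+\nu)(T-j+\pi)a.
\]
This is at most $\eps/2$ if and only if $j-\pi=T$, which proves the claim.

Finally, $f$ is increasing in $w$. Hence, for every $j<N$,
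\[
\phi(x_j)-\phi^*\ge\phi(y_j,w_{k(j)})-\phi(y_j,0)\ge\mu w_K^2/2>\eps.
\]
Thus $J\ge N$. \qed

\subsection{The upper bound}

Let $\phi^*=0$. Every iteration is serious, so $c_{j-1}=x_{j-1}$. Define $\alpha:=\lam\mu/(1+\lam\mu)$, $V_0:=-3MD$ and $V_j:=(1-\alpha)V_{j-1}+\alpha m_j$. We claim that
\begin{equation}\label{eq:est}
\Gamma_j\ge V_{j-1}+\frac\mu2\|\cdot-x_{j-1}\|^2\qquad\forall j\ge1.
\end{equation}
For $j=1$, this follows from $\Gamma_1\ge\phi-2MD$, (A3) and $\mu D\le M$. Assume that it holds for $j$. The objective of \eqref{eq:sub} is $(\mu+1/\lam)$-convex, so
\[
\Gamma_j\ge m_j+\frac{1+\lam\mu}{2\lam}\|\cdot-x_j\|^2-\frac1{2\lam}\|\cdot-x_{j-1}\|^2.
\]
Add $\alpha$ times this inequality to $1-\alpha$ times \eqref{eq:est}. The terms in $\|\cdot-x_{j-1}\|^2$ cancel, and $\Gamma_{j+1}\ge\Gamma_j$ gives \eqref{eq:est} for $j+1$.

Since $\Gamma_{j+1}\le\phi$, \eqref{eq:est} shows that $U_j:=\eps-V_j\ge\eps$. Evaluating \eqref{eq:est} at $x_j$ and using \eqref{eq:tj}, we get
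\[
U_{j-1}-U_j=\alpha(m_j-V_{j-1})\ge\frac\mu2\|x_j-x_{j-1}\|^2\ge\frac{\mu t_j^2}{8M^2}.
\]
For $1\le j<J$ we have $t_j>\eps-m_j$, that is, $t_j+(m_j-V_{j-1})>U_{j-1}$. One of these two summands exceeds $U_{j-1}/2$, and therefore
\[
\frac1{U_j}\ge\frac1{U_{j-1}}+\frac\mu{32M^2}\qquad\text{or}\qquad U_j\le\Big(1-\frac\alpha2\Big)U_{j-1}.
\]
As $U_j$ is non-increasing and at least $\eps$, counting the two alternatives gives
\[
J\le1+\frac{32M^2}{\mu\eps}+2\Big(1+\frac1{\lam\mu}\Big)\log\big(1+3\sqrt Q\big).
\]
The result follows from $64\le\sqrt Q\le M^2/(\mu\eps)$ and $1/(\lam\mu)=M^2/(\mu\eps\kappa)$. \qed

\section{Concluding remarks}\label{sec:end}

For convex problems on bounded domains, the worst-case complexity of full-memory RPB is given by \eqref{eq:Phi} up to universal constants, and no bundle policy does better. The stepsize range found in \cite{LM21} is the largest possible. It depends on the tolerance being below the target accuracy: once $\delta\ge\eps$, the stored cuts still ensure convergence, but only stepsizes of order $\eps/M^2$ remain optimal.

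Three questions are left open. First, our worst-case instances use the geometry of a simplex, and we have not shown that the same lower bounds hold when $\dom h$ is a Euclidean ball. Second, their dimension is about as large as the number of iterations, so the complexity in smaller dimensions may be lower. Third, Theorem \ref{thm:sc} treats only two values of $\delta$, and an analogue of \eqref{eq:Phi} for all $(\lam,\delta)$ remains to be found when $\mu>0$.

\end{document}
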